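# A Weak Learner Can Explore: Boosting with Resets in Pushforward-Coverable MDPs with Few Near-Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting algorithms for reinforcement learning either assume good state coverage or obtain it from a separate source, such as a class of density ratios. We show that the weak learner can direct exploration itself. Consider a finite-horizon MDP with bounded pushforward coverability, a simulator that can reset to visited states, and a multiplicative agnostic weak learner for a class containing an optimal policy. We give a boosting algorithm whose cost is polynomial in the usual parameters and in $A^k$. Here $A$ is the number of actions, and $k$ bounds, with high probability under every policy, the number of near-ties between best actions along a trajectory. The algorithm needs no policy completeness, no exploratory distribution, and no class of values, weights or models. Its cost is polynomial under an inverse-polynomial action gap. It is also polynomial with high probability after a small random perturbation of the rewards, provided the class contains an optimal policy for the perturbed rewards.

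The factor $A^{\Theta(k)}$ is unavoidable, and pushforward coverability cannot be replaced by ordinary coverability. Without resets, with an action gap and all parameters polynomial in the horizon $H$, the worst-case number of episodes is $\exp(\widetilde\Theta(\sqrt H))$.

## 1 Introduction

Boosting turns rules that are slightly better than random into an accurate predictor. Brukhim, Hazan and Singh [4] brought this idea to reinforcement learning (RL). Their algorithm only learns policies, which can be much simpler than value functions or dynamics. It does not explore, however, and its guarantee depends on the mismatch between the states it visits and those visited by an optimal policy.

Do and Sorrell [6] replace this mismatch by coverability, a parameter of the dynamics alone. Their exploration bonus comes from outside the weak learner. It requires either a known covering distribution together with the occupancies of earlier policies, or a realizable class of weight functions with its own optimization oracle. Their bounds also contain a policy completeness term. They ask for other exploration mechanisms, and whether their coverability condition is necessary.

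This leaves a basic question: *when is a weak learner for policies enough, by itself, to explore?* Known lower bounds are discouraging. Policy learning can take exponentially many samples even with a simulator, constant coverability and policy completeness [15]. Polynomial guarantees under coverability have therefore used a value class [20, 24], a weight class [1, 6], or an exploratory reset distribution [15].

We show that, with resets and pushforward coverability, the obstruction is a long run of states at which the best action is nearly tied. Away from ties, rollouts produce labels that the optimal policy must match. The weak learner can then detect unfamiliar states by finding policies that fit these labels and disagree elsewhere.

### 1.1 Our Results

All results concern horizon $H$, $A$ actions, and a finite policy class containing a policy that is optimal at every state.

1. **Exploration by a weak learner (Theorem 3.2).** With resets and bounded pushforward coverability, RL reduces to weak learning at cost $A^{O(k)}$ times a polynomial. The *tie depth* $k$ is given in Definition 3.1.
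2. **Polynomial cases (Corollaries 3.3 and 3.4).** In the same setting, the cost is polynomial under an inverse-polynomial action gap, or a margin condition with any fixed positive exponent. It is also polynomial with high probability after randomly perturbing the rewards, if realizability holds for the perturbed rewards.
3. **Limits with resets (Theorem 3.5).** Tie depth $k$ can force $\Omega(A^{k+1})$ simulator calls. Under ordinary coverability, $2^{\Omega(\sqrt H)}$ calls can be necessary even without ties.
4. **The episodic model (Theorem 3.6).** With gap $\Delta$ and pushforward coverability $C$, a polynomial times $\exp\big(O(\sqrt{H\log A\log(2C/\Delta)})\big)$ episodes suffice, ignoring computation. The exponent is tight up to a constant in the parameter range given there, even under policy completeness.

The closest earlier guarantee is that of Mhammedi, Foster and Rakhlin [20], who assume resets, pushforward coverability, a gap, and a class containing $V^*$. Theorem 3.2 removes the value class and relaxes the gap. It is not a formal strengthening of [6], which uses neither resets nor a bound on ties. Our lower bounds show that neither of these can be dropped when a weak learner is the only tool.

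### 1.2 Paper organization

Section 2 gives the setting. Section 3 presents the algorithms and theorems, and Section 4 lists open problems. Appendix A collects notation, and Appendix B discusses earlier work. Appendices C–E prove the results, using the supporting lemmas in Appendix F.

## 2 Preliminaries

**Markov Decision Process.** The states are divided into finite, arbitrarily large layers $\mathcal X_1,\dots,\mathcal X_H$, with $H\ge2$. The action set is $[A]$, with $A\ge2$. An episode starts at $x_1\sim d_0$. Action $a_h$ earns $r(x_h,a_h)\ge0$ and, for $h<H$, leads to $x_{h+1}\sim P(\cdot\mid x_h,a_h)$. The rewards along any path sum to at most 1. Both $P$ and $r$ are unknown.

We write $Q^*(x,a)$ and $V^*(x)$ for the optimal value functions, and $d_h^\pi$ for the law of $x_h$ under $\pi$. Without an argument, $V^\pi$ and $V^*$ are values from $d_0$. For a measure $D$, let $D(g)=\sum_xD(x)g(x)$. For a multiset $S$, let $S(g)$ be the average of $g$ over $S$, or zero if $S$ is empty. We identify actions with vertices of the probability simplex.

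**Modes of Accessing the MDP.** With *episodic access*, the learner runs episodes from $d_0$. With *resets*, also called a local simulator, it may additionally try any action at a previously observed state and receive the reward and a fresh next state. In both models, the output policy must run without resets.

**Definition 2.1 (Coverability [24, 25]).** For $h\ge2$ and $y\in\mathcal X_h$, let $\bar P_h(y)=\max_{x\in\mathcal X_{h-1},a}P(y\mid x,a)$. Define

$$C_{\mathsf{push}}=\max_{h\ge2}\sum_y\bar P_h(y),\qquad C_{\mathsf{cov}}=\max_h\sum_y\max_\pi d^\pi_h(y).$$

Thus $C_{\mathsf{push}}$ is the least $C$ for which each layer has a distribution $\mu$ with $P(\cdot\mid x,a)\le C\mu$. We have $C_{\mathsf{cov}}\le C_{\mathsf{push}}$. In a block MDP, $C_{\mathsf{push}}$ is at most the number of latent states. Our algorithms know an upper bound $C$, but have no access to $\mu$.

### 2.1 Boosting Framework

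Let $\Pi$ be a finite class of deterministic Markov policies, and let $u$ be the uniform distribution on actions. We use the weak learner of [4, 6], written with gains in place of losses. Its outputs lie in a finite policy class $\mathcal W$, which may equal $\Pi$.

**Definition 2.2 (Weak learner).** Let $\alpha\in(0,1]$. Given $m(\varepsilon_{\mathsf w},\delta_{\mathsf w})$ samples $(x,c)$ from any distribution on $\mathcal X_h\times[-1,1]^A$, an $\alpha$-weak learner returns $f\in\mathcal W$ such that, with probability at least $1-\delta_{\mathsf w}$,

$$\mathbb E\langle c,f(x)-u\rangle\ge\alpha\max_{\pi\in\Pi}\mathbb E\langle c,\pi(x)-u\rangle-\varepsilon_{\mathsf w}.$$

**Assumption 2.3 (Realizability).** Some $\pi^*\in\Pi$ satisfies $Q^*(x,\pi^*(x))=V^*(x)$ at every state.

This assumption concerns one policy. In contrast, *policy completeness* asks that $\Pi$ contain a greedy policy for $Q^\pi$ for every $\pi$ obtained by aggregating members of $\Pi$ state by state.

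We use the following form of agnostic boosting [4, 11]. Appendix F includes a proof.

**Lemma 2.4 (Boost).** Let $\xi\in(0,1)$, and suppose we can sample from a distribution on $\mathcal X_h\times[0,1]^A$. The procedure Boost makes $N=O(A\alpha^{-2}\xi^{-2}\log(4/\xi))$ weak learner calls, with $\varepsilon_{\mathsf w}=\delta_{\mathsf w}=\Theta(\alpha^2\xi^2/A)$. It returns a stochastic policy $\pi$, determined by the $N$ weak hypotheses, such that

$$\mathbb E\langle c,\pi(x)\rangle\ge\mathbb E\langle c,\pi^*(x)\rangle-\xi.$$

The expectation on the left includes the randomness of Boost.

## 3 Main results

**Motivating example.** In a combination lock, one action sequence $\theta$ keeps the agent alive and earns a final reward. With rich observations, live and dead states can look alike. The class of fixed action sequences contains an optimal policy, because every action is optimal at a dead state. Yet this class cannot help us recognize live states, and learning takes exponential time.

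Now pay a small reward for action 1 at dead states. An optimal policy must play 1 there and $\theta_h$ at live states. If $\theta_h=1$, the rule learned at dead states is already correct. Otherwise, the optimal policy agrees with that rule at dead states and disagrees with it at live ones. A learner that competes with the optimal policy can find such a disagreement without any labels for live states. Our algorithm applies this observation to general stochastic MDPs.

### 3.1 Boosting with resets

**Definition 3.1 (Tie depth).** A state $x$ is a *$\Delta$-tie* if at least two actions satisfy $Q^*(x,a)>V^*(x)-\Delta$. The *tie depth* $k(\Delta)$ is the least $k$ with the following property: from every state-action pair, under every history-dependent randomized policy, the probability that more than $k$ subsequent states are $\Delta$-ties is at most $\Delta/32$. The MDP has *gap $\Delta$* if it has no $\Delta$-ties.

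Every MDP has $k(\Delta)\le H-1$, and gap $\Delta$ implies $k(\Delta)=0$. Given $\Delta$ and upper bounds $k\ge k(\Delta)$ and $C\ge C_{\mathsf{push}}$, set

$$p=\frac{\Delta}{32A^k},\quad T=\Big\lfloor\frac{4CH}{p}\Big\rfloor+1,\quad \eta=\frac{p}{4HT},\quad I=\Big\lceil\frac3\eta\Big\rceil,\quad \xi=\frac1{2I^2},$$

$$n=\Big\lceil\eta^{-2}\ln\big(4HT|\mathcal W|^{(I+1)N}/\Delta\big)\Big\rceil.$$

Every call to Boost uses this $\xi$, and $N$ is the corresponding number from Lemma 2.4.

The first subroutine receives labeled states $S$ and sample access to a distribution $D$ on the same layer. It returns an advice rule $\psi$ and an abstention probability $g$. It repeatedly searches for a policy that agrees with $\psi$ on $S$ and disagrees with it on $D$.

> **Algorithm 1: Select$(S,D)$**
>
> 1. Run Boost on uniform draws from $S$, with gain 1 for the label and 0 for other actions. Let $\psi(x)$ be the most likely action of the resulting policy. Set $g_0=0$.
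> 2. For $i=1,\dots,I$:
>    - Obtain $\pi_i$ by running Boost on the following examples. With probability $1/2$, draw $x\sim D$ and set $c(a)=(1-g_{i-1}(x))\mathbf 1\{a\ne\psi(x)\}/I$. Otherwise draw $x$ from $S$ and set $c(a)=\mathbf 1\{a=\psi(x)\}$.
>    - Set $g_i(x)=g_{i-1}(x)+(1-g_{i-1}(x))\big(1-\pi_i(\psi(x)\mid x)\big)$.
> 3. Return $(\psi,g_I)$.
>
> If $S$ is empty, replace each draw from $S$ by a draw from $D$ with zero gain.

**Guided runs.** The algorithm keeps a labeled multiset $S_h$ for each layer. A *guided step* from $z=(x,a)$ at layer $h<H$ computes $(\psi,g)=\mathrm{Select}(S_{h+1},P(\cdot\mid z))$, using resets to sample. It then draws a fresh $y\sim P(\cdot\mid z)$. With probability $g(y)$ it *abstains* at $y$, and otherwise it advises $\psi(y)$. A *guided run* takes such steps, follows all advice, and chooses freely at abstentions.

A *segment* from $z$ is a guided run stopped at its first abstention. Let $y$ be the state where it abstains, with $y=\bot$ if the episode ends first. Let $R$ be the reward collected, including $r(z)$ and excluding any reward at $y$. With the multisets held fixed, define $L_0=0$, $O_0=1$, and

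$$L_j(z)=\mathbb E\big[R+\mathbf 1\{y\ne\bot\}\max_aL_{j-1}(y,a)\big],\qquad O_j(z)=\mathbb E\big[\mathbf 1\{y\ne\bot\}\max_aO_{j-1}(y,a)\big].\tag{1}$$

Thus $L_j$ is the largest expected reward a guided run can collect before its $j$th abstention. The quantity $O_j$ is the largest probability that a $j$th abstention occurs. If $O_{k+1}$ is small, then $L_{k+1}$ approximates $Q^*$. Otherwise, we collect more labels.

> **Algorithm 2: Query$(x)$, for $x\in\mathcal X_h$**
>
> 1. For each $a$, estimate $L_{k+1}(x,a)$ and $O_{k+1}(x,a)$ within $\Delta/32$, each with failure probability $\Delta/(16AHnT)$ (Lemma C.3). Clip the estimates $\widehat L,\widehat O$ to $[0,1]$.
> 2. If $\max_a\widehat O(x,a)\le3\Delta/32$, return $\widehat L(x,\cdot)$.
> 3. Choose $a$ with $\widehat O(x,a)>3\Delta/32$. Draw a *batch* of $n$ independent guided runs from $(x,a)$ to the end of the episode, acting uniformly at abstentions.
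> 4. For $l=H,\dots,h+1$, and each of the $n$ states $y$ of the batch at layer $l$, call Query$(y)$. If one action leads all others in the returned vector by more than $\Delta/2$, add $y$ to $S_l$ with that label.
> 5. Go to step 1.

> **Algorithm 3: Boosting with resets**
>
> 1. Initialize every $S_h$ to be empty.
> 2. For $h=1,\dots,H$, draw $n$ states at layer $h$ by running $\widehat\pi_{1:h-1}$. Compute $q(x)=\mathrm{Query}(x)$ for each. Obtain $\widehat\pi_h$ by running Boost on the uniform distribution over these pairs $(x,q(x))$.
> 3. Return $\widehat\pi$.
>
> If a $T$th batch is ever requested, stop and return the uniform policy.

**Theorem 3.2.** *Suppose Assumption 2.3 holds and the learner has resets and an $\alpha$-weak learner. Let $\varepsilon\in(0,1)$, $0<\Delta\le\varepsilon/(2H)$, $k\ge k(\Delta)$ and $C\ge C_{\mathsf{push}}$. Algorithm 3 returns a Markov policy with*

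$$\mathbb E\big[V^*-V^{\widehat\pi}\big]\le\varepsilon.$$

**Sample Complexity:** *The algorithm makes at most*

$$\mathsf P=\mathrm{poly}\big(A^{k+1},C,H,\Delta^{-1},\alpha^{-1},\log|\mathcal W|\big)$$

*weak learner calls, all with $\varepsilon_{\mathsf w}=\delta_{\mathsf w}\ge1/\mathsf P$. Its simulator calls and remaining operations number at most $\mathsf P\cdot(1+m(\varepsilon_{\mathsf w},\delta_{\mathsf w}))$, counting an evaluation of a weak hypothesis as one operation.*

The degree of the polynomial is an absolute constant, which we have not optimized. Repeating the algorithm and comparing the outputs by rollouts gives a high-probability guarantee.

The theorem tolerates exact ties, as long as trajectories seldom contain many.

**Corollary 3.3 (Rare ties).** *Assume realizability, resets, an $\alpha$-weak learner and $C_{\mathsf{push}}\le C$. Suppose the number $Z$ of subsequent $\Delta_0$-ties satisfies $\mathbb E[A^Z]\le\Lambda$ from every state-action pair and under every history-dependent policy. Then the guarantee of Theorem 3.2 holds with*

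$$\mathsf P=\mathrm{poly}\big(\Lambda,A,C,H,\Delta_0^{-1},\varepsilon^{-1},\alpha^{-1},\log|\mathcal W|\big).$$

*If every transition into layer $h$ reaches a $\Delta_0$-tie with probability at most $\vartheta_h$, one can take $\Lambda=\exp(A\sum_h\vartheta_h)$.*

For example, suppose every transition reaches a $t$-tie with probability at most $c_0t^\beta$, for all $t>0$. Taking $\Delta_0=(c_0AH)^{-1/\beta}$ gives $\Lambda=e$. The cost is then polynomial for each fixed $\beta>0$.

**Corollary 3.4 (Perturbed rewards).** *Take any MDP with $C_{\mathsf{push}}\le C$, and let $0<\sigma\le1/H$ and $\delta\in(0,1)$. Replace the rewards at layer $h$ by $(r(x,a)+\zeta_{h,a})/2$, where the $HA$ numbers $\zeta_{h,a}$ are independent and uniform on $[0,\sigma]$. With probability at least $1-\delta$, the following holds for every $\Pi$ satisfying Assumption 2.3 in the perturbed MDP. Given resets and an $\alpha$-weak learner for $\Pi$, the guarantee of Theorem 3.2 holds in that MDP with*

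$$\mathsf P=\mathrm{poly}\big(A,C,H,\sigma^{-1},\delta^{-1},\varepsilon^{-1},\alpha^{-1},\log|\mathcal W|\big).$$

The perturbation does not depend on the state, so the learner can apply it. An $\varepsilon$-optimal policy for the perturbed MDP is $(2\varepsilon+H\sigma)$-optimal for the original one. Realizability must hold after the perturbation. As the motivating example shows, this does not follow from realizability before it.

**Proof sketch.** Select rarely gives wrong advice, however unfamiliar the next-state distribution is. Unfamiliarity appears as abstention. Query labels a state only after certifying its unique best action, so the labels are exact and errors do not grow from layer to layer. When $O_{k+1}$ is large, ties cannot explain all the abstentions. The next batch must then reach states that earlier batches did not cover, and pushforward coverability limits how often this happens. Finally, direct nested sampling of (1) would cost $(A/\Delta)^{O(k)}$. A multilevel estimator reduces this to $A^{O(k+1)}\mathrm{poly}(1/\Delta)$, which is what makes Corollary 3.3 polynomial.

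### 3.2 Lower bounds with resets

Call an algorithm *successful* on a family of MDPs if its output has expected suboptimality at most $1/8$ on every member. It may be randomized, use unlimited computation, and output any policy. In our lower bounds $\Pi$ is known, so the algorithm can implement a weak learner with $\alpha=1$ by empirical maximization.

**Theorem 3.5.** *Fix $A,H\ge2$. For each statement below, there are a class $\Pi$ with $\log|\Pi|\le H\log(2A)$ and a family of MDPs satisfying Assumption 2.3 with the stated properties.*

*(a) For any given $0\le k<H$, the family has $C_{\mathsf{push}}\le2$ and $k(\Delta)\le k$ for all $\Delta\le1/(2H)$. Every successful algorithm with resets needs at least $A^{k+1}/2-1$ simulator calls.*

*(b) The family has gap $1/(16H)$ and $C_{\mathsf{cov}}\le2H^2$. Every successful algorithm with resets needs at least $2^{\lfloor\sqrt{H-1}\rfloor-2}-H$ simulator calls.*

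Part (a) is the familiar rich-observation lock [5, 15], included to show that the dependence on $k$ has the right form. Part (b) addresses the necessity question of [6]: with only a weak learner, pushforward coverability cannot be weakened to ordinary coverability. It also separates policy realizability from value realizability in the presence of a gap, since resets, bounded $C_{\mathsf{cov}}$ and a class containing $Q^*$ suffice [20].

### 3.3 Episodic access

**Theorem 3.6.**

*(a) Suppose Assumption 2.3 holds, $C_{\mathsf{push}}\le C$, and the MDP has gap $\Delta\in(0,1]$. For $\varepsilon,\delta\in(0,1)$, an episodic algorithm that enumerates $\Pi$ finds an $\varepsilon$-optimal policy with probability at least $1-\delta$ using*

$$\Big(\frac{AC}{\Delta}\Big)^{O(1)}\exp\Big(O\big(\sqrt{H\log A\,\log(2C/\Delta)}\big)\Big)\,\frac{\log(2|\Pi|/\delta)}{\varepsilon^2}$$

*episodes.*

*(b) Let $B\ge2$ be an integer with $B\le A^{H-1}$ and $A\le B^{H-1}$. There are a class of size $A^{H-1}$ and a family satisfying Assumption 2.3 and policy completeness, with $C_{\mathsf{push}}\le4H$ and gap $1/(8BH)$, on which every successful episodic algorithm needs at least*

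$$\tfrac15\exp\Big(\tfrac12\sqrt{(H-1)\ln A\,\ln B}\Big)-1$$

*episodes.*

When $B\ge H$, the family in (b) has $\log(2C/\Delta)=\Theta(\log B)$, so the exponents match up to a constant. When $A$ and $B$ are polynomial in $H$, Algorithm 3 solves this same family with polynomially many simulator calls.

## 4 Conclusions

Under realizability and pushforward coverability, a weak learner with resets can explore at a cost that is exponential only in the tie depth. Dropping resets, allowing arbitrary ties, or assuming only ordinary coverability each makes the worst-case cost superpolynomial.

Several questions remain. Our recursion ends at the last layer, and we have not extended it to discounted MDPs with a stationary policy class. We use exact realizability to keep the labels consistent, and a version that tolerates misspecification would be useful. The tie depth ranges over all policies, while a smaller set of trajectories may suffice. Finally, the polynomial in Theorem 3.2 has large degree.

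## A Notation: List of Symbols

| Symbol | Meaning |
|---|---|
| $\bar P_h$ | Pointwise maximum of the transition laws into layer $h$ |
| $\Pi,\ \mathcal W$ | Comparator class and class of weak hypotheses |
| $\Delta,\ k$ | Tie threshold and bound on the tie depth |
| $S_h$ | Labeled states at layer $h$ |
| $\psi,\ g$ | Advice rule and abstention probability |
| $L_j,\ O_j$ | Guided value and probability of $j$ abstentions, from (1) |
| $n,\ T$ | Batch size and batch limit |

## B Related work

**Policy learning.** Classical reductions to classification rely on a suitable state distribution [2, 13, 16]. Agnostic online guarantees instead restrict the policy class through its spanning capacity and related conditions [12, 17]. Krishnamurthy, Li and Sekhari [15] give a polynomial bound for block MDPs when both resets and an exploratory distribution are available. Li [18] proves an $\exp(\Theta(\sqrt H))$ rate under realizability when the learner can start from a given distribution with bounded pushforward concentrability. Theorem 3.6 finds a square-root exponent in a different model, which has a gap and no such distribution.

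**Recursive exploration.** Mou, Wen and Chen [21] combine a simulator, a gap and policy realizability. Their algorithm also resolves deeper uncertainties first. Its cost depends on the policy eluder dimension, which is infinite for linear thresholds and can be as large as $|\Pi|-1$. Recursive tests for distribution shift appear in value-based form in [7, 20]. In block MDPs, resets are known to reduce the strength of the regression oracle needed for exploration [10, 22]. Those oracles concern a class containing the latent-state decoder.

**Tools.** Select is a boosted, fractional version of the Rejectron algorithm of Goldwasser et al. [9]. Using abstention to guide exploration follows the KWIK framework [19]. Lemma C.3 applies multilevel Monte Carlo [8] to sparse sampling [14]; see [3] for multilevel methods for Bellman equations. The outer loop of Algorithm 3 is forward training [23], and Lemma F.1 is a form of the coverability potential of [24].

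## C Proof from Section 3.1

We use three lemmas, proved in Appendix C.1. A label on $x$ is *correct* if it equals $\pi^*(x)$.

**Lemma C.1.** *If the labels in $S$ are correct, then for every $D$ the output of Select satisfies*

$$\mathbb E\Big[D\big((1-g)\mathbf 1\{\psi\ne\pi^*\}\big)+S(g)\Big]\le\eta.$$

*For arbitrary inputs, $g$ lies in a fixed class of at most $|\mathcal W|^{(I+1)N}$ functions with values in $[0,1]$.*

**Lemma C.2.** *If all labels are correct, then for every $z$ and $j\ge1$,*

$$0\le Q^*(z)-L_j(z)\le O_j(z)+H\eta.$$

**Lemma C.3.** *For any fixed multisets and $t,\delta\in(0,1)$, each of $L_j(z)$ and $O_j(z)$ can be estimated within $t$, with probability at least $1-\delta$, using $O\big((13A)^{3j}t^{-4}\log(2/\delta)\big)$ segments.*

**Proof of Theorem 3.2.** Let $\chi$ be the indicator of states that are not $\Delta$-ties.

*The good event.* The stopping rule allows at most $HnT$ calls to Query and $2HnT$ executions of its first step. Let $G$ be the event that the following hold throughout the run.

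1. Every estimate in Query is within $\Delta/32$ of its target.
2. For each batch, each of its layers, and each possible output $g$ of Select, the true mean of $g\chi$ exceeds its sample mean by at most $\eta$.
3. For each sample drawn in step 2 of Algorithm 3, and each possible output $\pi$ of Boost, the same holds for $x\mapsto V^*(x)-\langle Q^*(x,\cdot),\pi(x)\rangle$.

There are at most $4AHnT$ estimates, so the first condition fails with probability at most $\Delta/4$. The other two concern at most $HT$ samples of size $n$, each i.i.d. given the history before it is drawn. By Hoeffding's inequality, they fail with probability at most $HT|\mathcal W|^{(I+1)N}e^{-2n\eta^2}\le\Delta/4$. Hence $\Pr(G)\ge1-\Delta/2$. We work on $G$ in the next three steps.

*Labels are correct.* Argue by induction over time. When Query$(x)$ returns, $O_{k+1}(x,a)\le\Delta/8$ for every $a$. Since $H\eta\le\Delta/32$, Lemma C.2 gives

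$$|\widehat L(x,a)-Q^*(x,a)|\le3\Delta/16.\tag{2}$$

An estimated lead above $\Delta/2$ therefore identifies the unique optimal action. Conversely, a true lead of at least $\Delta$ gives an estimated lead of at least $5\Delta/8$. Thus every label is correct, and every processed batch state with $\chi=1$ receives a label.

*Each batch abstains away from ties.* Suppose a batch is requested at $z$. Then $O_{k+1}(z)>\Delta/16$. Consider a deterministic rule for choosing at abstentions that attains $O_{k+1}(z)$. Its guided run is a history-dependent randomized policy, because the samples used inside Select are independent of the actual next state.

By Definition 3.1, this run has $k+1$ abstentions at ties with probability at most $\Delta/32$. So, with probability at least $\Delta/32$, one of its first $k+1$ abstentions has $\chi=1$. At most $k$ free choices precede that abstention. Making these choices uniformly reduces the probability of each such path by a factor of at most $A^k$. Consequently,

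$$\Pr(\text{a run of the batch abstains at a state with }\chi=1)\ge p.\tag{3}$$

*There are few batches.* Number the batches in the order they are requested. Let $D_{t,l}$ be the law of the state at layer $l$ in a run of batch $t$. Set it to zero if the batch starts at layer $l$ or later. Then $D_{t,l}\le\bar P_l$. Define

$$\nu_{t,l}=\sum_{s<t}D_{s,l},\qquad U_{t,l}=\{y:\nu_{t,l}(y)<\bar P_l(y)\}.$$

Suppose batch $t\le T$ is requested at layer $h$, and let $l>h$. Every earlier batch has already been processed at layer $l$. Indeed, an unfinished batch is waiting on a state at layer at most $h$, and batches are processed from the last layer backward.

It follows that $S_l$ contains all layer-$l$ states with $\chi=1$ from earlier batches, with multiplicity. Also $|S_l|\le nT$. The second condition of $G$ now gives, for every possible $g$,

$$\nu_{t,l}(g\chi)\le T\big(S_l(g)+\eta\big).$$

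Consider a guided step into layer $l$ from a pair $z'$. Lemma F.1 gives

$$\sum_yP(y\mid z')g(y)\chi(y)\le P(U_{t,l}\mid z')+\nu_{t,l}(g\chi).$$

By Lemma C.1, the last term has expectation at most $2T\eta$ over Select. Average over $z'$, sum over $l$, and apply (3). We obtain

$$\sum_lD_{t,l}(U_{t,l})\ge p-2HT\eta=p/2.$$

By Lemma F.1, the sum of the left side over all $t$ is at most $2CH$. Since $Tp/2>2CH$, a $T$th batch is never requested.

*The output is near-optimal.* Let $Z_h$ be the average of $\langle q(x),\pi^*(x)-\widehat\pi_h(x)\rangle$ over the training sample at layer $h$. Set $Z_h=0$ if the algorithm stops before this call to Boost. Lemma 2.4 gives $\mathbb EZ_h\le\xi\le\Delta/4$. Since $Z_h\ge-1$, we have $\mathbb E[Z_h\mathbf 1_G]\le3\Delta/4$.

On $G$, the performance difference identity [13], the third condition of $G$, and (2) give

$$V^*-V^{\widehat\pi}=\sum_h\mathbb E_{x\sim d_h^{\widehat\pi}}\big[V^*(x)-\langle Q^*(x,\cdot),\widehat\pi_h(x)\rangle\big]\le\sum_h\Big(Z_h+\frac{3\Delta}8+\eta\Big).$$

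Therefore $\mathbb E[V^*-V^{\widehat\pi}]\le\Delta/2+3H\Delta/2\le2H\Delta\le\varepsilon$.

*Cost.* There are at most $4AHnT$ applications of Lemma C.3 with $j=k+1$, and fewer than $nT$ batch runs. Each segment or run calls Select at most $H$ times. Each Select call makes $(I+1)N$ weak learner calls, and the final policies need $HN$ more. Generating one example takes at most one simulator call and $\mathrm{poly}(A,I,N)$ operations. Finally, $(13A)^{3(k+1)}\le A^{15(k+1)}$. Substituting the parameters proves the bounds. ∎

**Proof of Corollary 3.3.** Take $\Delta=\min\{\Delta_0,\varepsilon/(2H)\}$ and $k=\lfloor\log_A(32\Lambda/\Delta)\rfloor$. Every $\Delta$-tie is a $\Delta_0$-tie. Markov's inequality gives $\Pr(Z>k)\le\Lambda A^{-(k+1)}\le\Delta/32$. Hence $k\ge k(\Delta)$, while $A^k\le32\Lambda/\Delta$. For the last claim, conditioning one layer at a time gives $\mathbb E[A^Z]\le\prod_h(1+A\vartheta_h)$. ∎

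**Proof of Corollary 3.4.** Fix $x\in\mathcal X_h$. In the perturbed MDP, $Q^*(x,a)-\zeta_{h,a}/2$ depends only on perturbations at later layers. Two given actions thus have values within $\Delta_0$ with probability at most $4\Delta_0/\sigma$. So $x$ is a $\Delta_0$-tie with probability at most $2A^2\Delta_0/\sigma$.

Let $\vartheta_h$ be the $\bar P_h$-mass of these ties, and take $\Delta_0=\delta\sigma/(2CHA^3)$. Then $\mathbb E[A\sum_h\vartheta_h]\le\delta$. With probability at least $1-\delta$, Corollary 3.3 applies with $\Lambda=e$. This event does not depend on $\Pi$. ∎

### C.1 Support proofs for boosting with resets

**Proof of Lemma C.1.** Write $v_\pi(x)=1-\pi(\psi(x)\mid x)$, so that $v_{\pi^*}=\mathbf 1\{\psi\ne\pi^*\}$. Wherever $\psi$ is wrong, the policy from step 1 puts probability at most $1/2$ on the label. Lemma 2.4 therefore gives $\mathbb ES(v_{\pi^*})\le2\xi$.

In round $i$, the expected gain of $\pi$, multiplied by $2I$, equals a constant plus

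$$F_i(\pi)=D\big((1-g_{i-1})v_\pi\big)-I\,S(v_\pi).$$

Hence $\mathbb EF_i(\pi_i)\ge\mathbb EF_i(\pi^*)-2I\xi$. The functions $g_i$ increase within $[0,1]$, and $g_I\le\sum_iv_{\pi_i}$. It follows that

$$\sum_iF_i(\pi_i)\le1-I\,S(g_I),\qquad \sum_iF_i(\pi^*)\ge I\,D\big((1-g_I)v_{\pi^*}\big)-I^2S(v_{\pi^*}).$$

Combining these inequalities gives

$$I\,\mathbb E\big[D((1-g_I)v_{\pi^*})+S(g_I)\big]\le1+4I^2\xi=3.$$

This proves the first claim. The second holds because $g_I$ is a fixed function of $(I+1)N$ weak hypotheses, once a rule for breaking ties in $\psi$ is fixed. ∎

**Proof of Lemma C.2.** A guided run is a policy and rewards are nonnegative, so $L_j\le Q^*$.

For the other bound, follow $\pi^*$ from $z$ and generate advice at each step without acting on it. By Lemma C.1, some advice is wrong with probability at most $H\eta$. Couple this trajectory to the guided run that plays $\pi^*$ at abstentions, so that they agree until the first wrong advice. The guided run collects the full return before its $j$th abstention unless some advice is wrong or that abstention occurs. The latter event has probability at most $O_j(z)$. Since returns lie in $[0,1]$, the bound follows. ∎

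**Proof of Lemma C.3.** Let $F$ denote $L$ or $O$, setting $R=0$ in the second case. We define estimators $\widehat F_{j,s}$ for integers $s\ge0$, starting from $\widehat F_{0,s}=F_0$.

Given a fresh segment $(R,y)$ from $z$, let $M_i=\max_a\widehat F_{j-1,i}(y,a)$, computed with fresh randomness. Set $M_i=0$ if $y=\bot$. Define $Y_0=R+M_0$ and $Y_i=M_i-M_{i-1}$ for $i\ge1$. Using independent copies throughout, set

$$\widehat F_{j,s}(z)=\sum_{i=0}^s\big(\text{average of }8^{s-i}\text{ copies of }Y_i\big).$$

We claim that, for every $z$, the mean squared error is at most $(19A)^j4^{-s}$ and the number of segments is at most $(6A)^j16^s$. Both claims hold for $j=0$.

For the inductive step, put $\beta^2=A(19A)^{j-1}$. The squared error of a maximum is at most the sum of the $A$ squared errors. Thus, given $y\ne\bot$, $M_i$ is within $\beta2^{-i}$ of $\max_aF_{j-1}(y,a)$ in $L^2$. The expectations of the $Y_i$ telescope, so the bias is at most $\beta2^{-s}$.

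For $i\ge1$, the triangle inequality gives $\|Y_i\|_2\le3\beta2^{-i}$. The same bound holds for $i=0$, because the integrands in (1) lie in $[0,1]$ and $\beta\ge1$. The variance is therefore at most

$$\sum_{i=0}^s9\beta^24^{-i}8^{i-s}\le18\beta^24^{-s}.$$

Adding the squared bias proves the error bound. The number of segments is at most

$$\sum_{i=0}^s8^{s-i}\big(1+2A(6A)^{j-1}16^i\big)\le(6A)^j16^s.$$

Choose the least $s$ with $(19A)^j4^{-s}\le t^2/4$. The cost is $O((13A)^{3j}t^{-4})$, since $6\cdot19^2<13^3$. The estimate is within $t$ with probability at least $3/4$. The median of $O(\log(2/\delta))$ independent estimates has the required confidence. ∎

## D Proof from Section 3.2

We describe latent MDPs whose states have a *visible part* and a *hidden part*. Lemma F.2 supplies rich observations under which, up to an arbitrarily small coupling error, the learner sees only visible parts and rewards. Each observed state is then new and has a unique history of actions. We write $o(1)$ for this error.

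Let $N_0$ be the learner's budget. We append one evaluation episode of its output policy to the interaction, and draw all secrets uniformly at random.

**Proof of Theorem 3.5(a).** In the first $H-k-1$ layers, action 1 pays $1/(2H)$ and actions have no other effect. The last $k+1$ layers form a lock with secret $\theta\in[A]^{k+1}$. From the second of these layers onward, a hidden bit records whether the agent has deviated from $\theta$. Completing the correct sequence pays $1/2$, and all other rewards are zero.

The class $\Pi$ consists of the policies that play 1 and then a fixed sequence. It contains an optimal policy, and $C_{\mathsf{push}}\le2$. For $\Delta\le1/(2H)$, ties occur only in the last $k$ layers.

Compare this MDP with one where the lock never pays. In the latter, the learner's view is independent of $\theta$, and each call at layer $H$ completes the correct sequence with probability $A^{-(k+1)}$. The interactions agree until such a call. The evaluation episode therefore opens the lock with probability at most $(N_0+1)A^{-(k+1)}+o(1)$. Success requires probability at least $3/4$, which proves the bound. ∎

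**The window construction.** Fix $B\ge2$, and split layers $1,\dots,H-1$ into $J\ge1$ consecutive windows, each of length at least $W\ge1$. The secrets are $\theta\in[A]^{H-1}$ and $\ell\in[B]^J$.

The visible part of a state is a word over $[B]$, initially empty, that gains one symbol after each window. A state is *on track* if its word is a prefix of $\ell$. Playing $a\ne\theta_h$ at layer $h<H$ is a *mistake*. The hidden part at layer $h$ consists of the total number $\kappa\le h-1$ of mistakes and a bit $b$ indicating a mistake in the current window.

If the agent completes window $j$ on track and without a mistake in that window, the new symbol is $\ell_j$. Otherwise the symbol is uniform. The bit $b$ then returns to zero.

At layer $H$, an on-track state pays $w(\kappa)=\frac12-\frac{\kappa}{4H}\in[\frac14,\frac12]$ for any action. In addition, action 1 earns a *wage* $\Delta=1/(8BH)$ at every state. Total wages are at most $1/16$.

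**Claim D.1.** *The policy $\pi^*$ that plays $\theta_h$ at on-track states with $h<H$, and action 1 elsewhere, is optimal. The gap is at least $\Delta$. Both statements remain true if all actions earn the wage at on-track states with $h<H$.*

*Proof.* By backward induction, it suffices to compare actions when $\pi^*$ is followed afterward. At off-track states and at layer $H$, action 1 leads by $\Delta$.

Consider an on-track state with $h<H$ and $b=1$. Every action gives the same law of future words and wages, and reaches the final payment with probability $1/B$. A mistake lowers that payment by $1/(4H)$ and gains at most $\Delta$ immediately. So $\theta_h$ leads by at least $1/(4BH)-\Delta=\Delta$.

If $b=0$, action $\theta_h$ has value at least $w(\kappa)$. A mistake has value at most $w(\kappa)/2+1/16$. The lead is at least $1/16\ge\Delta$. ∎

We have $V^*\ge1/2$. A policy that finishes on track with probability $q$ has value at most $q/2+1/16$. Hence a successful algorithm must satisfy

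$$\Pr(\text{the evaluation episode finishes on track})\ge5/8.\tag{4}$$

**Proof of Theorem 3.5(b).** Take $B=2$ and $W=J=\lfloor\sqrt{H-1}\rfloor$. Let $\Pi$ contain the policy of Claim D.1 for each pair of secrets. The gap is $1/(16H)$.

Consider a word of length $j$ whose longest common prefix with $\ell$ has length $i$. Any policy reaches it with probability at most $2^{-(j-i)}$, and there are at most $2^{j-i}$ such words. Summing over $i$ and the at most $2H$ hidden parts gives $C_{\mathsf{cov}}\le2H(J+1)\le2H^2$.

Compare this MDP with one in which all symbols are uniform and there is no final payment. There, the learner's view is independent of both secrets. The interactions can be coupled until a call completes a window without a mistake, or is made at a layer-$H$ state with word $\ell$. In the comparison MDP, each call does so with probability at most $A^{-W}+2^{-J}$. By (4),

$$5/8\le(N_0+H)(A^{-W}+2^{-J})+o(1).$$

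This gives $N_0+H\ge2^{W-2}$. ∎

## E Proof from Section 3.3

**Proof of Theorem 3.6(a).** Let $\omega$ be a mixture of policies for the layers before $h$, and let $\sigma,\pi$ be deterministic policies from layer $h$ onward. Define $\mathrm{dis}_\omega(\sigma,\pi)$ as the probability that running $\omega$ and then $\sigma$ visits a state at layer $h$ or later where $\sigma$ and $\pi$ differ. This is symmetric in $\sigma$ and $\pi$, since their trajectories agree until the first difference. It also bounds the difference of their values. We use $\circ$ for concatenation of policies.

Split the horizon into $J=\lceil H/W\rceil$ blocks of length at most $W$. We construct a procedure $\mathrm{Learn}(h,\omega,\epsilon)$ that returns $\sigma$ with $\mathrm{dis}_\omega(\sigma,\pi^*)\le\epsilon$. Here $h$ starts a block and $h'$ is the first layer after it. For $h=H+1$ there is nothing to return.

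Set $K=\lfloor12C/\Delta\rfloor+1$ and $\tau=\epsilon\Delta/(90K)$, and choose any $\rho_0\in\Pi$. For $i=1,\dots,K$, do the following.

1. Let $\omega_i$ run $\omega$ and then, on the block, a uniformly chosen member of $\rho_0,\dots,\rho_{i-1}$. Compute $\sigma_i=\mathrm{Learn}(h',\omega_i,\tau)$.
2. Estimate the value of $\omega\circ\pi\circ\sigma_i$ within $\tau$ for all $\pi\in\Pi$, where $\pi$ acts on the block. Let $\widehat\rho_i$ maximize the estimate.
3. In a run of $\omega\circ\pi\circ\sigma_i$, let $F$ be the event that $\pi$ differs from $\widehat\rho_i$ at a visited state of the block. Let $F'$ be the event that $\pi$ differs from $\sigma_i$ at a later visited state. For all $\pi\in\Pi$, estimate within $\tau$
$$p(\pi)=\Pr(F),\qquad q(\pi)=\Pr(F\cap F'),\qquad d(\pi)=\mathrm{dis}_{\omega_i}(\sigma_i,\pi).$$
4. Call $\pi$ a *witness* if $\widehat p(\pi)\ge\epsilon/4$, $\widehat q(\pi)\ge\Delta\widehat p(\pi)/2$ and $\widehat d(\pi)\le2\tau$. If there is one, call it $\rho_i$ and continue. Otherwise return $\widehat\rho_i\circ\mathrm{Learn}(h',\omega\circ\widehat\rho_i,\epsilon/2)$.

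If all $K$ rounds find witnesses, return an arbitrary policy. Assume for now that all estimates are accurate and, by induction, that the recursive calls are correct.

*Correctness.* Write $p=p(\pi^*)$ and $q=q(\pi^*)$. Couple $\omega\circ\widehat\rho_i\circ\sigma_i$ and $\omega\circ\pi^*\circ\sigma_i$ until their first difference. Their returns agree outside $F$.

At the first differing state $x$, the former has continuation value at most $V^*(x)-\Delta$. The latter has continuation value at least $V^*(x)$ minus the conditional probability of $F'$. By step 2, the former's total value is at least the latter's minus $2\tau$. Hence

$$q\ge\Delta p-2\tau.$$

If $p>\epsilon/2$, then $\widehat p\ge\epsilon/4$ and $\widehat q\ge\Delta\widehat p-4\tau\ge\Delta\widehat p/2$. Also $\widehat d(\pi^*)\le2\tau$ by induction, so $\pi^*$ is a witness. Thus a return in step 4 has $p\le\epsilon/2$, and its total disagreement probability is at most $\epsilon$.

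*Termination.* A witness $\rho_i$ has $p(\rho_i)\ge\epsilon/5$ and

$$\frac{q(\rho_i)}{p(\rho_i)}\ge\frac\Delta2-\frac{10\tau}{\epsilon}\ge\frac\Delta3.$$

In the last block $q=0$, so there are no witnesses. In any other block, let $D_i$ be the law of $x_{h'}$ under $\omega\circ\rho_i$, conditioned on $F$. Since $F$ is determined before the transition into layer $h'$, we have $D_i\le\bar P_{h'}$.

Let $g_i(x)$ be the probability that $\sigma_i$, started at $x$, encounters a disagreement with $\rho_i$. Then $D_i(g_i)\ge\Delta/3$, whereas

$$\sum_{1\le j<i}D_j(g_i)\le\frac5\epsilon\cdot i\cdot d(\rho_i)\le\frac{15K\tau}\epsilon=\frac\Delta6.$$

In the notation of Lemma F.1, each witness has $D_i(U_i)\ge\Delta/6$. There are therefore at most $12C/\Delta<K$ witnesses.

*Cost.* To estimate the values, $p$ and $q$, run $\omega$, act uniformly on the block, and then run $\sigma_i$. The importance weights are at most $A^W$. The quantities $d(\pi)$ are estimated directly from runs of $\omega_i\circ\sigma_i$. By Hoeffding's inequality, $O(A^{2W}\tau^{-2}\log(2|\Pi|/\delta'))$ episodes per round suffice with failure probability $\delta'$.

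The recursion has at most $K(K+1)^J$ rounds, and every $\tau$ is at least $\varepsilon(\Delta/(90K))^J$. A union bound gives a total of

$$A^{2W}(2C/\Delta)^{O(J)}\varepsilon^{-2}\log(2|\Pi|/\delta)$$

episodes. Taking $W=\lceil\sqrt{H\log(2C/\Delta)/\log A}\rceil$ proves the bound. ∎

**Proof of Theorem 3.6(b).** Modify the window construction in two ways. Replace the word by a visible bit saying whether the state is on track. Also pay the wage for all actions at on-track states with $h<H$. Claim D.1 and (4) still hold. Each layer has at most $4H$ latent states, so $C_{\mathsf{push}}\le4H$. The class $\Pi$ has one policy for each $\theta$.

We first check policy completeness. Any aggregate of members of $\Pi$ depends only on the layer and the visible bit. For such a continuation, action 1 is greedy off track and at layer $H$.

At any other state, couple the runs following $\theta_h$ and following a mistake, using the same randomness for actions and symbols. While both are on track, they take the same actions, and the first has no larger $\kappa$ or $b$. Hence the first is on track whenever the second is. It earns at least as much at each layer before $H$, because on-track states always pay the wage. It also earns at least as much at layer $H$, because $w$ is decreasing and $w\ge\Delta$. Thus $\pi^*$ is greedy for every such continuation.

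Now compare this MDP with one where each window preserves the track with probability $1/B$, regardless of the actions, and there is no final payment. There, the learner's view is independent of $\theta$. The interactions agree until an episode completes a window on track without a mistake, or finishes on track. In the comparison MDP, each episode does so with probability at most

$$\sum_{j=1}^JB^{-(j-1)}A^{-W}+B^{-J}\le2A^{-W}+B^{-J}.$$

By (4), $N_0+1\ge\frac15\min\{A^W,B^J\}$. Take

$$W=\Big\lfloor\sqrt{(H-1)\ln B/\ln A}\Big\rfloor,\qquad J=\Big\lfloor\sqrt{(H-1)\ln A/\ln B}\Big\rfloor.$$

Both are at least 1, and $WJ\le H-1$. The inequality $\lfloor t\rfloor\ge t/2$ for $t\ge1$ completes the proof. ∎

## F Supporting lemmas

**Lemma F.1 (Coverage potential).** *Let $D_1,D_2,\dots$ be nonnegative measures bounded pointwise by $\bar P_h$. Set $\nu_t=\sum_{s<t}D_s$ and $U_t=\{y:\nu_t(y)<\bar P_h(y)\}$. Then $\sum_tD_t(U_t)\le2C_{\mathsf{push}}$. Moreover, every nonnegative $D\le\bar P_h$ and every $g$ with values in $[0,1]$ satisfy $D(g)\le D(U_t)+\nu_t(g)$.*

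*Proof.* Fix $y$. The indices with $y\in U_t$ form an initial interval, and $\nu_t(y)+D_t(y)\le2\bar P_h(y)$ at each of them. Summing over $y$ proves the first claim. The second holds because $D\le\bar P_h\le\nu_t$ outside $U_t$. ∎

**Lemma F.2 (Hidden parts).** *For each layer and visible part with $s$ possible hidden parts, partition $[sM]$ uniformly at random into $s$ cells of size $M$, one per hidden part. Let a state consist of its visible part and a uniform index from the cell of its hidden part. An interaction observing at most $N_1$ states can be coupled, with failure probability at most $N_1^2/M$, to one in which each index is uniform among the unused indices, independently of the hidden parts. This holds with or without resets.*

*Proof.* Condition on the history, including all hidden parts. The next index repeats an earlier one with probability at most $N_1/M$. Given that it does not, it is uniform among the unused indices, because the conditional law of the partition is invariant under permutations of those indices. Couple one observation at a time and take a union bound. ∎

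For each fixed partition, this construction gives a block MDP with the same values, tie depth and coverability coefficients as the latent MDP. The families in Appendices D and E contain all partitions, with $M$ sufficiently large relative to the bound being proved.

### F.1 Boosting Framework

**Proof of Lemma 2.4.** We follow the Frank–Wolfe argument of [4, 11]. Let $\Gamma$ be Euclidean projection onto the simplex, and set

$$\lambda=\frac{2A}\xi,\qquad \phi_c(y)=\langle c,y\rangle-\frac\lambda2\|y-\Gamma y\|^2.$$

The function $\phi_c$ is concave, and its gradient $c-\lambda(y-\Gamma y)$ is $\lambda$-Lipschitz. It equals $\langle c,y\rangle$ on the simplex. Since $\|c\|\le\sqrt A$, everywhere we have

$$\phi_c(y)\le\langle c,\Gamma y\rangle+\frac A{2\lambda}=\langle c,\Gamma y\rangle+\frac\xi4.\tag{5}$$

Set $\gamma=1+\lambda/\alpha$, $\tau=\alpha^2\xi/(8\lambda)$, $N=\lceil\tau^{-1}\ln(4/\xi)\rceil$ and $\varepsilon_{\mathsf w}=\delta_{\mathsf w}=\alpha\xi/(20\gamma)$. Start with $y_0(x)=u$. In round $j$, give the weak learner the examples $(x,\nabla\phi_c(y_{j-1}(x))/\gamma)$ and receive $f_j$. Set

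$$v_j=u+(f_j-u)/\alpha,\qquad y_j=(1-\tau)y_{j-1}+\tau v_j.$$

Return $\Gamma y_N$.

Every $v_j(x)$ and $y_j(x)$ is within Euclidean distance $1/\alpha$ of $u$. The submitted gains therefore lie in $[-1,1]^A$. Allowing for failure, the weak guarantee holds in expectation with additive error $\varepsilon_{\mathsf w}+4\delta_{\mathsf w}$. Consequently,

$$\mathbb E\langle\nabla\phi_c(y_{j-1}(x)),v_j(x)-\pi^*(x)\rangle\ge-\xi/4.$$

Let $e_j=\mathbb E[\phi_c(\pi^*(x))-\phi_c(y_j(x))]$. Smoothness and concavity give

$$e_j\le(1-\tau)e_{j-1}+\frac{\tau\xi}4+\frac{2\lambda\tau^2}{\alpha^2}=(1-\tau)e_{j-1}+\frac{\tau\xi}2.$$

Since $e_0\le1$, we obtain $e_N\le\exp(-\tau N)+\xi/2\le3\xi/4$. Together with (5), this proves the lemma. ∎
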